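# One generic boundary profile determines state space anomalies in mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary mean field game with constant diffusion and Hamiltonian $\frac12\kappa(x)|p|^2$, in a bounded domain of $\mathbb R^n$, $n\ge2$, with smooth connected boundary. We ask how much of an interior anomaly is visible when the boundary data keep a fixed shape and only their amplitudes vary. The coefficient $\kappa$ is bounded, measurable, and equal to a known positive constant near the boundary. The normalised running cost is analytic in the density, vanishes at zero density, and is known near the boundary. Fix a smooth nonnegative profile $g\not\equiv0$. For a Baire-generic smooth profile $f$, we prove that one real number for each of the Dirichlet data $(\varepsilon_jf,\varepsilon_j^\alpha g)$, with $\varepsilon_j\to0^+$ and $\alpha>0$ irrational, determines both $\kappa$ and the cost throughout the domain. The same $f$ works for all anomalies, whatever their shape, and the experiment can be confined to any boundary patch. Uniqueness fails for $\alpha=1$, and for any finite set of equilibria.

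## 1 Introduction

### 1.1 Problem Setup and Background

Mean field games (MFGs), introduced in [14, 16], describe the equilibria of large populations of interacting agents. In a region $\Omega\subset\mathbb R^n$ of the state space, a stationary game with quadratic Hamiltonian is governed by

$$
\begin{cases}
-D\Delta u+\frac12\kappa(x)|\nabla u|^2+\lambda-F(x,m)=0&\text{in }\Omega,\\
-D\Delta m-\operatorname{div}(\kappa(x)m\nabla u)=0&\text{in }\Omega,\\
u=\psi,\quad m=\varphi&\text{on }\partial\Omega.
\end{cases}\tag{1.1}
$$

Here $u$ is the value function, $m$ is the density of agents, $F$ is the running cost and $D>0$ is a known constant. Since $\Omega$ is only part of the state space, we do not normalise the mass of $m$ in $\Omega$. The system involves $F$ and $\lambda$ only through the normalised cost

$$Q(x,m):=F(x,m)-\lambda .$$

As in [18], we assume $Q(x,0)=0$. An anomaly is a set $\omega\Subset\Omega$ on which $(\kappa,Q)$ departs from a background configuration.

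Liu and Lo [18] study polyhedral anomalies. Their boundary data depend on a single small parameter, and their argument takes place at a vertex of $\omega$, where it also identifies the values of the coefficients. This suggests the following question.

> If only the amplitudes of the boundary data can be varied, does one see just the corners of an anomaly, or can one see all of it, even when it has no corners?

To formulate it, fix $g\in C^\infty(\partial\Omega)$ with $g\ge0$ and $g\not\equiv0$. The set $\Gamma=\{g>0\}$ can be any nonempty open part of $\partial\Omega$. The profiles for the value function are taken from

$$\mathcal E=\{f\in C^\infty(\partial\Omega):\ f=0\text{ on }\partial\Omega\setminus\Gamma,\ \ \min f<0<\max f\},$$

with the $C^\infty$ topology. For fixed $f$ and small $(t,s)$, let $(u,m)$ be the small solution of (1.1) with $(\psi,\varphi)=(tf,sg)$. We record the single number

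$$\mathcal M_{\kappa,Q}(t,s)=\int_\Gamma g\,\partial_\nu u\,d\sigma .\tag{1.2}$$

Our answer can be summarised as follows.

**Theorem 1.1.** *Let $\Omega\subset\mathbb R^n$, $n\geq 2$, be a bounded domain with smooth connected boundary. Consider the configurations in which $\kappa\in L^\infty(\Omega)$ equals a given positive constant near $\partial\Omega$, and $Q$ is analytic at $m=0$ with values in $L^\infty(\Omega)$, vanishes at $m=0$, and is given near $\partial\Omega$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal E$, depending only on $\Omega$ and $g$, with the following property. For every $f\in\mathcal G$, every irrational $\alpha>0$ and every sequence $\varepsilon_j\to0^+$, the numbers $\mathcal M_{\kappa,Q}(\varepsilon_j,\varepsilon_j^\alpha)$ determine $\kappa$ and $Q$ almost everywhere in $\Omega$.*

In particular, they determine $\omega$ up to a null set, and $\omega$ need only be measurable. The precise statements are Theorems 2.7 and 2.8. In the opposite direction, Theorem 2.9 shows that for $\alpha=1$ every anomaly in $\kappa$ can be masked by changing the cost in an arbitrarily small ball.

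### 1.2 Technical Developments and Discussion

The earlier results closest to ours either use an infinite-dimensional space of inputs or restrict the unknown.

The first group relies mostly on higher-order linearisation [10, 17]. Ding, Liu and Zheng [8] recover the cost and discount coefficients of a stationary MFG with $\kappa\equiv1$ from full or partial Dirichlet-to-Neumann maps. Further results for MFGs can be found in [19, 20]. Krupchyk and Uhlmann [15] determine the coefficient of a quadratic gradient term from all small inputs on a boundary patch. For semilinear equations, Salo and Tzou [22] reduce the output to one scalar while keeping all small inputs. See [21] for a recent survey.

The second group includes the polyhedral results of [18]. It also includes the work of Alberti, Sanna and Santacesaria [1], who show that one random input determines a conductivity or a semilinear coefficient within a finite-dimensional class.

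Theorem 1.1 has fixed input profiles and a scalar output, with no geometric or finite-dimensional prior on the anomaly. We know of no earlier result of this kind, even for the single equation $-D\Delta u+\frac12\kappa|\nabla u|^2=0$. For that equation, Theorem 2.7 recovers $\kappa$ from inputs lying on one line $\mathbb Rf$. For evolution equations, a specially designed input can contain infinitely many experiments at different times [5, 13]. Here there is no time variable, and the profile is generic.

The proof has three steps.

1. We linearise in the density amplitude $s$, and continue each coefficient analytically from small $t$ to all real $t$.
2. We use the Hopf–Cole variables, which are classical for quadratic games with constant $\kappa$ (see [12]). In these variables the anomaly is probed by the harmonic extensions of $e^{-tf}$ and $ge^{tf}$. After normalisation they converge to Poisson kernels as $t\to\infty$, and the response remains analytic at this singular limit.
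3. For generic $f$, the resulting curve of harmonic functions lies in no analytic hypersurface near its endpoint (Theorem 4.1). Equality of the responses along the curve therefore extends to all probing fields, and Calderón's exponentials [4] finish the proof.

The third step is the main one. It is a Liouville-type approximation argument, related in spirit to the construction of smooth non-pluripolar curves in [7]. Perturbing a potential at successive scales in order to steer its Gibbs measures is an idea from the study of chaotic temperature dependence [6, 9]. In our setting the Gibbs measures converge, and the information is carried by terms smaller than every power of $1/t$.

Our method needs $\kappa$ to be constant near $\partial\Omega$, whereas [18] allows a variable background there. It gives no stability estimate. We also leave open the rational exponents $\alpha$ with $1/\alpha\notin\mathbb N$.

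Section 2 contains the setting and the main results. Section 3 develops the linearisation, and Section 4 gives the proofs.

## 2 Preliminaries

### 2.1 Notations and Basic Setting

Throughout, $\Omega$ is as in Theorem 1.1, $n<p<\infty$, and $\kappa_0>0$ is the value of $\kappa$ near $\partial\Omega$. We write $\mathcal W=W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$. The inverse $G$ of $-\Delta$ with zero Dirichlet data maps $L^p$ to $\mathcal W$ and $W^{-1,p}$ to $W_0^{1,p}$. Solutions of (1.1) are pairs in $W^{2,p}\times W^{1,p}$ that satisfy the first equation almost everywhere and the second weakly.

Replace $u$ by $\kappa_0u/(2D)$ and put $a=\kappa/\kappa_0$. This multiplies $t$, $Q$ and $\mathcal M$ by known positive constants, and gives

$$
\begin{cases}
-\Delta u+a|\nabla u|^2=Q(x,m)&\text{in }\Omega,\\
-\Delta m-2\operatorname{div}(am\nabla u)=0&\text{in }\Omega,\\
u=tf,\quad m=sg&\text{on }\partial\Omega .
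\end{cases}\tag{2.1}
$$

All proofs use this normalisation.

For a bounded vector field $V$, let $Lv=-\Delta v+V\cdot\nabla v$ and $L^*\mu=-\Delta\mu-\operatorname{div}(V\mu)$. We use the following facts [11, Theorems 9.1, 9.6 and 9.15]. The operator $L:\mathcal W\to L^p$ is an isomorphism. For $v\in\mathcal W$ one has $\|v\|_\infty\le C\|Lv\|_{L^p}$, with $C$ depending only on $\Omega$, $p$ and $\|V\|_\infty$. The weak and strong maximum principles hold, and the latter needs only $v\in W^{2,p}_{\rm loc}$ and $V\in L^\infty_{\rm loc}$.

If $\mu\in W^{1,p}$ and $L^*\mu=0$, integration by parts gives

$$\int_\Omega\mu\,Lv\,dx=-\int_{\partial\Omega}\mu\,\partial_\nu v\,d\sigma,\qquad v\in\mathcal W.\tag{2.2}$$

It follows that $L^*:W_0^{1,p}\to W^{-1,p}$ is injective. Being a compact perturbation of $-\Delta$, it is an isomorphism.

We need the uncoupled Hamilton–Jacobi equation at arbitrary amplitude. The following argument goes back to Amann and Crandall [2].

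**Lemma 2.1.** *Let $\Omega'$ be a bounded smooth domain, and suppose $\|a\|_{L^\infty(\Omega')}\le M$ and $\|\psi\|_{C^2(\partial\Omega')}\le M$. Then the equation $-\Delta u+a|\nabla u|^2=0$ has exactly one solution $u\in W^{2,p}(\Omega')$ with trace $\psi$, and $\|u\|_{W^{2,p}}\le C(\Omega',p,M)$.*

*Proof.* The difference of two solutions satisfies a linear equation with bounded drift and no zeroth-order term. The maximum principle gives uniqueness.

Let $I$ be the set of $\tau\in[0,1]$ such that a solution $u_{\tau'}$ with trace $\tau'\psi$ exists for every $\tau'\in[0,\tau]$. It contains $0$, and it is open in $[0,1]$ by the implicit function theorem. For $\tau,\tau'\in I$, the difference $v=u_\tau-u_{\tau'}$ satisfies

$$\|v\|_\infty\le M|\tau-\tau'|,\qquad|\Delta v|\le M\big(2|\nabla v|^2+|\nabla u_{\tau'}|^2\big).$$

The elliptic $L^p$ estimate and the Gagliardo–Nirenberg inequality $\|\nabla v\|_{L^{2p}}^2\le C\|v\|_\infty\|v\|_{W^{2,p}}$ yield

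$$\|v\|_{W^{2,p}}\le C\big(|\tau-\tau'|\,\|v\|_{W^{2,p}}+\|u_{\tau'}\|_{W^{2,p}}^2+1\big).$$

The first term can be absorbed when $|\tau-\tau'|\le1/(2C)$. A bounded number of such steps, starting from $u_0=0$, gives a uniform bound on $I$. Since $W^{2,p}$ embeds compactly in $C^1$, the set $I$ is closed. Hence $I=[0,1]$. ∎

We denote by $u_t$, $t\in\mathbb R$, this solution in $\Omega$ with trace $tf$.

### 2.2 Geometrical Setup

Let $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$. We take $B=\Omega_\delta$, where $1/\delta$ is an integer so large that $\Omega\setminus\overline B$ is a smooth tubular collar of $\partial\Omega$. This collar is connected.

Let $P_y$ be the Poisson kernel of $\Omega$ with pole $y\in\partial\Omega$, and let $P[\phi]$ be the harmonic extension of $\phi$. The Green function is smooth on $\overline\Omega\times\overline\Omega$ off the diagonal, so $y\mapsto P_y$ is smooth with values in $C^1(\overline B)$. Put

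$$X=\overline{\operatorname{span}}\{P_y:y\in\partial\Omega\}\subset C^1(\overline B),\qquad Y=X\times X.$$

These are separable real Banach spaces, and $Y_{\mathbb C}$ denotes the complexification of $Y$. Let $\mathcal H$ be the convex cone of Poisson integrals of nonzero finite positive measures on $\partial\Omega$. By restriction to $\overline B$, we regard $\mathcal H$ as a subset of $X$.

**Lemma 2.2.** *For any $y_0\in\partial\Omega$, the derivatives $\partial_y^\beta P_y|_{y=y_0}$, taken in a boundary chart, span a dense subspace of $X$.*

*Proof.* Let $\Lambda\in C^1(\overline B)^*$ annihilate these derivatives, and set $U(x)=\Lambda(G(\cdot,x))$ in the collar. Then $U$ is harmonic and smooth up to $\partial\Omega$. It vanishes on $\partial\Omega$, and $-\partial_\nu U(y)=\Lambda(P_y)$ vanishes to infinite order at $y_0$. Differentiating the Laplace equation in boundary normal coordinates shows that all derivatives of $U$ vanish at $y_0$.

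In these coordinates, extend the metric evenly and $U$ oddly across the boundary. The extension is a $C^{1,1}$ solution of the Laplace–Beltrami equation of a Lipschitz metric. Such a solution vanishes near any zero of infinite order [3]. Thus $U=0$ near $y_0$, and hence in the connected collar. It follows that $\Lambda(P_y)=0$ for all $y$, and the Hahn–Banach theorem concludes the proof. ∎

The set $\mathcal E$ is open in a Fréchet space, so it is a Baire space. Let $\mathcal E_0$ consist of those $f\in\mathcal E$ that have a unique global minimum point $y_-$ and a unique global maximum point $y_+$, both nondegenerate. Both points lie in $\Gamma$. The set $\mathcal E_0$ is open, and $y_\pm$ depend continuously on $f$. It is also dense. Indeed, one can subtract a small bump supported in $\{f<0\}$, with a unique nondegenerate peak at a chosen minimum point, and treat the maximum likewise.

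For $f\in\mathcal E_0$, define

$$h_t=P[e^{-tf}],\qquad\eta_t=P[ge^{tf}],$$

and

$$\gamma_f(r)=r^{1-n}\big(e^{t\min f}h_t,\ e^{-t\max f}\eta_t\big)\in Y,\qquad t=r^{-2},\quad r>0.\tag{2.3}$$

**Lemma 2.3.** *There are $c_j(f)\in Y$ such that, for every $N$,*

$$\gamma_f(r)=\sum_{j=0}^Nc_j(f)r^j+O(r^{N+1})\qquad\text{as }r\to0^+.$$

*Each $c_j$ is continuous on $\mathcal E_0$ and depends only on the germs of $f$ at $y_\pm$. Moreover, $c_0(f)=(C_-P_{y_-},C_+P_{y_+})$ with $C_\pm>0$.*

*Proof.* This is Laplace's method. Put $\Phi_-=f-\min f$ and $\Phi_+=\max f-f$. In charts near $y_-$ and $y_+$ respectively, write

$$d\sigma=\varsigma_-(y)\,dy,\qquad g\,d\sigma=\varsigma_+(y)\,dy.\tag{2.4}$$

Both densities are smooth and positive. Up to an error smaller than every power of $r$, the two components of $\gamma_f(r)$ are

$$\int_{|\xi|\le r^{-1/4}}e^{-\Phi_\pm(y_\pm+r\xi)/r^2}\,\varsigma_\pm(y_\pm+r\xi)\,P_{y_\pm+r\xi}\,d\xi .$$

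Expand the integrand in $r$. The coefficient of $r^j$ is the Gaussian $\exp(-\frac12\Phi_\pm''(y_\pm)\xi\cdot\xi)$ times a polynomial in $\xi$. The coefficients of this polynomial are polynomial in finitely many derivatives of $\Phi_\pm$ at $y_\pm$, and linear in those of $\varsigma_\pm P$. The remainder after order $N$ is bounded in $X$ by $Cr^{N+1}e^{-c|\xi|^2}$. Integration over $\xi$ gives all the assertions. ∎

### 2.3 Main Results

**Definition 2.4.** We say that $\kappa$ is admissible, and write $\kappa\in\mathcal B$, if $\kappa\in L^\infty(\Omega;\mathbb R)$ and $\kappa=\kappa_0$ outside a compact subset of $\Omega$.

**Definition 2.5.** We say that $Q$ is admissible, and write $Q\in\mathcal A$, if

$$Q(x,z)=\sum_{\ell\ge1}Q_\ell(x)z^\ell,$$

where $Q_\ell\in L^\infty(\Omega;\mathbb R)$ and $\|Q_\ell\|_\infty\le C^\ell$ for some $C$.

**Theorem 2.6.** *Let $(\kappa,Q)\in\mathcal B\times\mathcal A$, $f\in C^\infty(\partial\Omega)$ and $t_0\in\mathbb R$. For $(t,s)$ near $(t_0,0)$, the system (2.1) has a unique solution near $(u_{t_0},0)$. It is real analytic in $(t,s)$ and equals $(u_t,0)$ when $s=0$. If $s>0$, then $m>0$ in $\Omega$.*

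*Proof.* For small $m$, the equations define an analytic map from $W^{2,p}\times W^{1,p}$ to $L^p\times W^{-1,p}$. Put

$$L_t=-\Delta+2a\nabla u_t\cdot\nabla.$$

The derivative of this map at $(u_{t_0},0)$ is $(v,\mu)\mapsto(L_{t_0}v-Q_1\mu,\ L_{t_0}^*\mu)$, which is an isomorphism on $\mathcal W\times W_0^{1,p}$. The analytic implicit function theorem gives everything except positivity.

For positivity, apply (2.2) with $V=2a\nabla u$ and $\mu=m$. If $v\in\mathcal W$ and $Lv\ge0$, then $v\ge0$ and $\partial_\nu v\le0$, so $\int m\,Lv\ge0$. Hence $m\ge0$. The Harnack inequality [11, Theorem 8.20] then gives $m>0$. ∎

The case $t_0=0$ defines the measurement (1.2). Near $\partial\Omega$ we have $\Delta m\in L^p$, so $m$ is $W^{2,p}$ there. Integrating the second equation of (1.1) gives, in the original variables,

$$D\int_{\partial\Omega}\partial_\nu m\,d\sigma=-\kappa_0\,s\,\mathcal M_{\kappa,Q}(t,s).$$

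For $s>0$, the measurement can therefore also be read from the total diffusive flux of the population.

In the next two theorems, $\mathcal G\subset\mathcal E$ is the dense $G_\delta$ set of Theorem 4.1, which depends only on $\Omega$ and $g$. We fix $f\in\mathcal G$, an irrational $\alpha>0$, and positive numbers $\varepsilon_j\to0$.

**Theorem 2.7.** *Let $(\kappa,Q)$ and $(\tilde\kappa,\tilde Q)$ belong to $\mathcal B\times\mathcal A$. If*

$$\mathcal M_{\kappa,Q}(\varepsilon_j,\varepsilon_j^\alpha)=\mathcal M_{\tilde\kappa,\tilde Q}(\varepsilon_j,\varepsilon_j^\alpha)\quad\text{for all large }j,\tag{2.5}$$

*then $\kappa=\tilde\kappa$. The same conclusion holds if the measurements agree at the points $(\varepsilon_j,0)$ instead.*

**Theorem 2.8.** *Let $(\kappa,Q)$ and $(\tilde\kappa,\tilde Q)$ belong to $\mathcal B\times\mathcal A$, with $Q=\tilde Q$ for $x$ outside a compact subset of $\Omega$. Then (2.5) implies $(\kappa,Q)=(\tilde\kappa,\tilde Q)$.*

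The condition on $\alpha$ cannot be dropped.

**Theorem 2.9.** *Let $f\in C^\infty(\partial\Omega)$ be arbitrary and suppose $1/\alpha\in\mathbb N$. Let $\kappa,\tilde\kappa\in\mathcal B$ and $Q\in\mathcal A$, and let $\omega\Subset\Omega$ be a ball. Then there is $\tilde Q\in\mathcal A$, equal to $Q$ outside $\omega$, such that*

$$\mathcal M_{\tilde\kappa,\tilde Q}(\varepsilon,\varepsilon^\alpha)=\mathcal M_{\kappa,Q}(\varepsilon,\varepsilon^\alpha)\quad\text{for all small }\varepsilon>0.$$

**Remark 2.10.** Infinitely many equilibria are necessary, even with full Cauchy data. Any solutions $(u_i,m_i)$, $1\le i\le N$, remain solutions when $\chi_\omega(x)\,z\prod_i(z-m_i(x))$ is added to $Q(x,z)$. Some profiles must also be excluded. If $\Omega$ is the unit ball, $g=1$ and $f=x_1$, then reflecting a configuration in $\{x_2=0\}$ leaves $\mathcal M$ unchanged.

## 3 Higher-Order Linearisation

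We linearise in $s$ around $(u_t,0)$, for every real $t$. By Theorem 2.6,

$$u=u_t+\sum_{\ell\ge1}s^\ell u_t^{(\ell)},\qquad m=\sum_{\ell\ge1}s^\ell m_t^{(\ell)}.$$

Substitution in (2.1) gives

$$
\begin{aligned}
L_t^*m_t^{(\ell)}&=2\sum_{i=1}^{\ell-1}\operatorname{div}\big(a\,m_t^{(i)}\nabla u_t^{(\ell-i)}\big),\\
L_tu_t^{(\ell)}&=-a\sum_{i=1}^{\ell-1}\nabla u_t^{(i)}\cdot\nabla u_t^{(\ell-i)}+\sum_{j=1}^{\ell}Q_j\sum_{i_1+\dots+i_j=\ell}m_t^{(i_1)}\cdots m_t^{(i_j)}.
\end{aligned}\tag{3.1}
$$

The trace of $m_t^{(1)}$ is $g$, and all the other traces vanish. These equations determine the coefficients recursively, so the coefficients do not depend on the choice of $t_0$ in Theorem 2.6. Consequently, with $u_t^{(0)}=u_t$, the functions

$$\mathcal M_\ell(t)=\int_{\partial\Omega}g\,\partial_\nu u_t^{(\ell)}\,d\sigma,\qquad\ell\ge0,$$

are real analytic on all of $\mathbb R$. From now on, tildes mark the objects associated with $(\tilde\kappa,\tilde Q)$.

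**Lemma 3.1.** *If (2.5) holds, then $\mathcal M_\ell=\tilde{\mathcal M}_\ell$ on $\mathbb R$ for every $\ell$. If the measurements agree at $(\varepsilon_j,0)$, this holds for $\ell=0$.*

*Proof.* Near the origin, write $\mathcal M-\tilde{\mathcal M}=\sum R_{i\ell}t^is^\ell$. After normalisation, the sampling points are $(c\varepsilon_j,\varepsilon_j^\alpha)$ with a fixed $c>0$. The exponents $i+\alpha\ell$ are distinct, and only finitely many lie below any bound. Suppose that some $R_{i\ell}$ is nonzero, and choose the one with the least exponent. By absolute convergence,

$$(\mathcal M-\tilde{\mathcal M})(c\varepsilon,\varepsilon^\alpha)=\big(c^iR_{i\ell}+o(1)\big)\varepsilon^{i+\alpha\ell},$$

which contradicts (2.5). Thus $\mathcal M_\ell=\tilde{\mathcal M}_\ell$ near $0$, and hence on $\mathbb R$. The second assertion is the identity theorem. ∎

We next express $u_t$ and $m_t^{(1)}$ through $(h_t,\eta_t)$, in a form that remains valid as $t\to\infty$. Choose $B$ so that $b:=a-1$ vanishes outside $B$. The substitution $w=e^{-u}$ turns $-\Delta u+a|\nabla u|^2=0$ into

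$$-\Delta w=\mathcal N(w),\qquad\mathcal N(w):=b\,\frac{|\nabla w|^2}{w}.\tag{3.2}$$

The derivative of $\mathcal N$ and its formal adjoint are

$$\mathcal N'(w)v=2b\frac{\nabla w\cdot\nabla v}{w}-b\frac{|\nabla w|^2}{w^2}v,\qquad\mathcal N'(w)^*z=-2\operatorname{div}\Big(bz\frac{\nabla w}{w}\Big)-b\frac{|\nabla w|^2}{w^2}z.$$

All three expressions depend only on restrictions to $\overline B$. Put

$$\mathcal L_w=-\Delta-\mathcal N'(w),\qquad T(w)z=G[\mathcal N'(w)^*z]\big|_{\overline B}.$$

The operator $T(w)$ is compact on $C(\overline B)$, because $p>n$. For a positive solution $w=e^{-u}$ of (3.2), direct calculation gives

$$\mathcal L_w(wv)=w\,(-\Delta v+2a\nabla u\cdot\nabla v).\tag{3.3}$$

We call a map on $\mathcal H\times X$ *analytic* if, near each point, it is the restriction of a holomorphic map on an open subset of $Y_{\mathbb C}$.

**Proposition 3.2.** *For each $h\in\mathcal H$ there is exactly one positive solution $w_h$ of (3.2) in $\Omega$ with $w_h-h\in\mathcal W$. The operator $I-T(w_h)$ is invertible on $C(\overline B)$. The maps*

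$$(h,\eta)\mapsto w_h\in C^1(\overline B),\qquad(h,\eta)\mapsto\mathsf m(h,\eta):=w_h\,(I-T(w_h))^{-1}\eta\in C(\overline B)$$

*are analytic on $\mathcal H\times X$. For $c>0$ we have $w_{ch}=cw_h$ and $\mathsf m(ch,\eta)=c\,\mathsf m(h,\eta)$. Finally,*

$$w_{h_t}=e^{-u_t},\qquad\mathsf m(h_t,\eta_t)=m_t^{(1)}\big|_{\overline B}.\tag{3.4}$$

*Proof.* We use two consequences of the maximum principle. First, no element of $\mathcal H$ belongs to $\mathcal W$. Second:

(C) Let $v\in ch+\mathcal W$, with $c\ge0$ and $h\in\mathcal H$, be harmonic in $\Omega\setminus\overline B$. If $v$ is nonnegative, respectively positive, on $\overline B$, then it is so in $\Omega$.

*Step 1: existence.* Choose smooth $\phi_j>0$ such that $h^j=P[\phi_j]\to h$ in $C^1_{\rm loc}(\Omega)$. Let $u^j$ be the solution of Lemma 2.1 with trace $-\log\phi_j$, and put $w^j=e^{-u^j}$. Fix $x_*\in\partial\Omega_{\delta/2}$.

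The functions $w^j$ are positive and harmonic in the connected collar. The Harnack inequality and interior estimates therefore bound $u^j-u^j(x_*)$ in $C^2(\partial\Omega_{\delta/2})$. Applying Lemma 2.1 in $\Omega_{\delta/2}$, we obtain

$$|\nabla u^j|\le C,\qquad C^{-1}w^j(x_*)\le w^j\le Cw^j(x_*)\qquad\text{on }\overline B.$$

The difference $\rho^j=w^j-h^j\in\mathcal W$ satisfies

$$-\Delta\rho^j+b\nabla u^j\cdot\nabla\rho^j=-b\nabla u^j\cdot\nabla h^j,$$

so it is uniformly bounded. Since $\rho^j=G[bw^j|\nabla u^j|^2]$, it is also bounded in $\mathcal W$. The same formula gives

$$h^j(x_*)=w^j(x_*)-\rho^j(x_*)\le Cw^j(x_*).$$

Hence $w^j$ is bounded below on $\overline B$ by a positive constant. A subsequence of $\rho^j$ converges weakly in $\mathcal W$ and strongly in $C^1(\overline\Omega)$. The limit gives a solution $w\in h+\mathcal W$ that is positive on $\overline B$, and thus in $\Omega$ by (C).

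*Step 2: uniqueness.* Let $w,w'$ be two such solutions, and suppose that $c=\max_{\overline B}w'/w>1$. By (C), $cw\ge w'$ in $\Omega$, with equality at some point. The function $\log(cw)-\log w'$ is a difference of two solutions of the Hamilton–Jacobi equation, so it vanishes by the strong maximum principle. Then $(c-1)h\in\mathcal W$, which is impossible. By symmetry $w=w'$ on $\overline B$. The formula $w=h+G[\mathcal N(w)]$ gives equality in $\Omega$.

*Step 3: nondegeneracy.* Let $w=w_h$, and let $v\in\mathcal W$ be real with $\mathcal L_wv=0$. Suppose that $c=\max_{\overline B}v/w>0$. By (C), $c-v/w\ge0$ in $\Omega$, with equality at some point. By (3.3) and the strong maximum principle, $v=cw$. This gives $h\in\mathcal W$, again impossible. Applying the argument to $-v$ as well, we get $v=0$ on $\overline B$, and then $v=G[\mathcal N'(w)v]=0$. Thus $\mathcal L_w:\mathcal W\to L^p$ is injective, and by the Fredholm alternative it is bijective.

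If $z=T(w)z$, then $z$ extends to $G[\mathcal N'(w)^*z]\in W_0^{1,p}(\Omega)$. This extension satisfies $\int z\,\mathcal L_wv=0$ for all $v\in\mathcal W$, so it is zero. Hence $I-T(w)$ is invertible.

*Step 4: analyticity.* The maps $w\mapsto w-G[\mathcal N(w)]|_{\overline B}$ and $w\mapsto T(w)$ are holomorphic on $\{w\in C^1(\overline B;\mathbb C):\operatorname{Re}w>0\}$. The derivative of the first at $w_h$ is the identity minus a compact operator. It is injective by Step 3, and hence invertible. The first map therefore has a holomorphic local inverse $W$ near $h$, which takes real functions to real functions.

For $h'\in\mathcal H$ close to $h$ in $X$, the function $h'+G[\mathcal N(W(h'))]$ extends $W(h')$ to $\Omega$. It solves (3.2) and is positive by (C), so it equals $w_{h'}$. This proves the analyticity of both maps in the statement. Homogeneity follows from uniqueness and $T(cw)=T(w)$.

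*Step 5: proof of (3.4).* The first identity follows from uniqueness. Put $w=e^{-u_t}$ and $z=m_t^{(1)}/w$. By (3.3) and (2.2), every $v\in C_c^\infty(\Omega)$ satisfies

$$\int z\,\mathcal L_wv=\int m_t^{(1)}L_t(v/w)=0.$$

Thus $-\Delta z=\mathcal N'(w)^*z$. The trace of $z$ is $ge^{tf}$, so $z=\eta_t+T(w)z$ on $\overline B$. ∎

## 4 Proof of Main Results

We start with the auxiliary theorem that selects the profiles. It does not involve $\kappa$ or $Q$.

**Theorem 4.1.** *There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal E$, contained in $\mathcal E_0$, such that the following holds for every $f\in\mathcal G$ and every $B$ as in Section 2.2. If a scalar function $\Psi$ is holomorphic near $c_0(f)$ in $Y_{\mathbb C}$, and $\Psi(\gamma_f(r))=0$ for all small $r>0$, then $\Psi$ vanishes identically near $c_0(f)$.*

*Proof.* There are countably many choices of $B$, so it suffices to treat one of them. Put

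$$\pi_{f,k}(\zeta)=\sum_{j=0}^{k^2}c_j(f)\zeta^j.$$

For $v\in Y$ and an integer $K\ge1$, let $\mathcal O(v,K)$ be the set of $f\in\mathcal E_0$ for which there are an integer $k\ge K$ and a number $r>0$ with

$$\big\|\gamma_f(r)-\pi_{f,k}(r)-r^kv\big\|<\frac{r^k}{K},\qquad\sqrt r\,\Big(1+\sum_{j=0}^{k^2}\|c_j(f)\|\Big)<\frac1K.\tag{4.1}$$

By Lemma 2.3, this set is open.

*Step 1: $\mathcal O(v,K)$ is dense.* Fix $f\in\mathcal E_0$ and $N\ge2$. We approximate $f$ in $C^N$, using charts centred at $y_\pm$ and the notation $\Phi_\pm,\varsigma_\pm$ of Lemma 2.3.

By Lemma 2.2, there is $v'=(v^-,v^+)$ with $\|v-v'\|<1/(2K)$ and

$$v^\pm=\sum_{|\beta|\le J}\frac{a^\pm_\beta}{\beta!}\,\partial_y^\beta P_y\big|_{y=y_\pm}$$

for some $J$ and real numbers $a_\beta^\pm$. Monomials are linearly independent on any open set. We can therefore choose $\chi_\beta\in C_c^\infty(\{\xi\in\mathbb R^{n-1}:1<|\xi|<2\})$ such that

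$$\int\chi_\beta(\xi)\,\xi^{\beta'}\,d\xi=\delta_{\beta\beta'}\qquad\text{for }|\beta|,|\beta'|\le J.$$

Fix $k\ge\max(K,J+N)$. For small $r$, set

$$\phi_\pm(y)=\frac1{\varsigma_\pm(y)}\sum_{|\beta|\le J}a_\beta^\pm\,r^{k-|\beta|}\chi_\beta(y/r).$$

Taylor expansion of $P_y$ to order $J$ gives

$$r^{1-n}\int\phi_\pm(y)\,\varsigma_\pm(y)\,P_y\,dy=r^kv^\pm+O(r^{k+1}).\tag{4.2}$$

Define

$$f_r=f\pm r^2\log\big(1+e^{\Phi_\pm/r^2}\phi_\pm\big)\quad\text{near }y_\pm,$$

and $f_r=f$ elsewhere. The perturbation is supported in the two annuli $r<|y|<2r$, which lie in $\Gamma$. In the variable $\xi=y/r$, the functions $\Phi_\pm/r^2$ and all their derivatives are bounded on $|\xi|\le2$. Hence $e^{\Phi_\pm/r^2}\phi_\pm$ and all its $\xi$-derivatives are $O(r^{k-J})$. It follows that $f_r$ is well defined for small $r$, and

$$\|f_r-f\|_\infty=O(r^4),\qquad\|f_r-f\|_{C^N}=O(r^{2+k-J-N})=O(r^2).$$

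On the annuli we have $\Phi_\pm\ge cr^2$. So $f_r$ has the same global extremum points as $f$, and the same germs there. In particular, $f_r\in\mathcal E_0$ and $c_j(f_r)=c_j(f)$ for every $j$.

By construction, replacing $f$ by $f_r$ adds exactly $\phi_\pm$ to the weight $e^{-\Phi_\pm/r^2}$ near $y_\pm$. Near the opposite extremum point, it changes this weight by $O(e^{-c/r^2})$. From (4.2) and Lemma 2.3 we conclude that

$$\gamma_{f_r}(r)=\gamma_f(r)+r^kv'+O(r^{k+1})=\pi_{f_r,k}(r)+r^kv'+O(r^{k+1}).$$

Thus $f_r$ satisfies both inequalities in (4.1) for small $r$. This proves density.

Let $Y_0$ be a countable dense subset of $Y$. By Baire's theorem,

$$\mathcal G=\bigcap_{v\in Y_0}\ \bigcap_{K\ge1}\mathcal O(v,K)$$

is a dense $G_\delta$ subset of $\mathcal E$.

*Step 2: the uniqueness property.* Fix $f\in\mathcal G$ and omit it from the notation. Suppose that $\Psi$ vanishes on the curve, but not identically near $c_0$. Write $\Psi^{(i)}$ for its $i$-th Fréchet derivative.

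Substituting the formal series $\sum_jc_j\zeta^j$ into the Taylor series of $\Psi^{(i)}$ at $c_0$ gives a formal power series $S_i(\zeta)$. This is the asymptotic expansion of $\Psi^{(i)}(\gamma(r))$. It also agrees with the Taylor series of $\Psi^{(i)}(\pi_k(\zeta))$ up to degree $k^2$.

Since some $\Psi^{(i)}(c_0)$ is nonzero, there is a least $d$ with $S_d\ne0$. We have $d\ge1$, because $\Psi\circ\gamma=0$. Write

$$S_d(\zeta)=A\zeta^{j_0}+\text{higher powers},$$

where $A$ is a nonzero symmetric $d$-linear form. By polarisation and continuity, there is $v\in Y_0$ with $A(v,\dots,v)\ne0$.

For each $K$, choose $k=k_K$ and $r=r_K$ as in (4.1). As $K\to\infty$, we have $k\to\infty$, $r\to0$, and

$$\gamma(r)=\pi_k(r)+r^kv_K,\qquad v_K\to v.$$

Fix a ball about $c_0$ on which $\Psi^{(0)},\dots,\Psi^{(d+1)}$ are bounded. All constants below are independent of $K$.

By the second inequality in (4.1), $\pi_k$ maps the complex disc $|\zeta|\le\sqrt r$ into this ball when $K$ is large. For $i<d$, the function $\Psi^{(i)}\circ\pi_k$ vanishes at $0$ to order greater than $k^2$. The Schwarz lemma on this disc, evaluated at $\zeta=r$, gives

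$$\|\Psi^{(i)}(\pi_k(r))\|\le Cr^{k^2/2},\qquad i<d.\tag{4.3}$$

For $i=d$ we have

$$\Psi^{(d)}(\pi_k(r))=\Psi^{(d)}(\gamma(r))+O(r^k)=r^{j_0}\big(A+o(1)\big).\tag{4.4}$$

Taylor's formula at $\pi_k(r)$, together with (4.3) and (4.4), yields

$$0=\Psi(\gamma(r))=O(r^{k^2/2})+\frac{r^{kd+j_0}}{d!}\big(A(v,\dots,v)+o(1)\big)+O(r^{k(d+1)}).$$

Divide by $r^{kd+j_0}$ and let $K\to\infty$. Since $d$ and $j_0$ are fixed while $k\to\infty$, we obtain $A(v,\dots,v)=0$. This is a contradiction. ∎

**Corollary 4.2.** *Let $f\in\mathcal G$. Let $\Psi:\mathcal H\times X\to\mathbb R$ be analytic, and positively homogeneous of some degree in each of its two arguments. If $\Psi(h_t,\eta_t)=0$ for all large $t$, then $\Psi=0$ on $\mathcal H\times X$.*

*Proof.* By homogeneity and (2.3), $\Psi(\gamma_f(r))=0$ for small $r$. By Lemma 2.3, $c_0=c_0(f)$ belongs to $\mathcal H\times X$. Theorem 4.1 therefore shows that $\Psi$ vanishes near $c_0$. For any point $(h,\eta)$ of the convex set $\mathcal H\times X$, the function

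$$\tau\mapsto\Psi\big((1-\tau)c_0+\tau(h,\eta)\big)$$

is real analytic on $[0,1]$ and vanishes near $0$. Hence it vanishes at $1$. ∎

### 4.1 An Anomaly in the Hamiltonian

*Proof of Theorem 2.7.* Choose $B$ so that both $b$ and $\tilde b$ vanish outside it. On $\partial\Omega$ we have $g\,\partial_\nu u_t=-\eta_t\,\partial_\nu w_{h_t}$. Applying (2.2) with $L=-\Delta$, $\mu=\eta_t$ and $v=w_{h_t}-h_t$, we find

$$\mathcal M_0(t)=-\int_{\partial\Omega}\eta_t\,\partial_\nu h_t\,d\sigma+\int_B\eta_t\,\mathcal N(w_{h_t})\,dx.$$

The first term does not depend on the configuration. By Lemma 3.1, the function

$$\Psi(h,\eta)=\int_B\eta\,\big(\mathcal N(w_h)-\tilde{\mathcal N}(\tilde w_h)\big)\,dx$$

vanishes at $(h_t,\eta_t)$ for every $t$. By Proposition 3.2, it is analytic and homogeneous of degree one in each argument. Corollary 4.2 gives $\Psi=0$.

Let $v$ be a real harmonic function on $\mathbb R^n$. For small $\tau$, the function $h=1+\tau v$ lies in $\mathcal H$. Since $w_1=1$ and $\mathcal N'(1)=0$, we have

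$$w_h=1+\tau v+O(\tau^2)\quad\text{in }C^1(\overline B),\qquad\mathcal N(w_h)=\tau^2b|\nabla v|^2+O(\tau^3).$$

Taking $\eta=1$ gives $\int_B(b-\tilde b)|\nabla v|^2=0$. By polarisation,

$$\int_B(b-\tilde b)\,\nabla v_+\cdot\nabla v_-\,dx=0$$

for all complex harmonic functions $v_\pm$ on $\mathbb R^n$. Following Calderón [4], take

$$v_\pm(x)=e^{(i\xi\pm\xi^\perp)\cdot x},\qquad\xi\cdot\xi^\perp=0,\quad|\xi^\perp|=|\xi|.\tag{4.5}$$

Then $\nabla v_+\cdot\nabla v_-=-2|\xi|^2e^{2i\xi\cdot x}$. Hence the Fourier transform of $b-\tilde b$ vanishes, and $\kappa=\tilde\kappa$. ∎

### 4.2 An Anomaly in the Running Cost

*Proof of Theorem 2.8.* By Theorem 2.7, $\kappa=\tilde\kappa$. The two configurations therefore share $u_t$, $L_t$, $m_t^{(1)}$ and $\mathsf m$. Choose $B$ so that $b=0$ and $Q=\tilde Q$ outside it.

Let $\ell\ge1$, and assume inductively that $Q_j=\tilde Q_j$ for $j<\ell$. Put $q=Q_\ell-\tilde Q_\ell$. The recursion (3.1) shows that $u_t^{(j)}=\tilde u_t^{(j)}$ for $j<\ell$, and $m_t^{(j)}=\tilde m_t^{(j)}$ for $j\le\ell$. It then gives

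$$L_t\big(u_t^{(\ell)}-\tilde u_t^{(\ell)}\big)=q\,\big(m_t^{(1)}\big)^\ell,\qquad u_t^{(\ell)}-\tilde u_t^{(\ell)}\in\mathcal W.$$

The function $m_t^{(1)}$ solves the adjoint equation and has trace $g$. Thus (2.2) and Lemma 3.1 yield

$$\int_Bq\,\big(m_t^{(1)}\big)^{\ell+1}dx=\tilde{\mathcal M}_\ell(t)-\mathcal M_\ell(t)=0,\qquad t\in\mathbb R.$$

By Proposition 3.2, we may apply Corollary 4.2 to

$$\Psi(h,\eta)=\int_Bq\,\mathsf m(h,\eta)^{\ell+1}dx,$$

and we obtain $\Psi=0$. Since $w_1=1$ and $T(1)=0$, we have $\mathsf m(1,\eta)=\eta$.

Take $\eta=1+\tau v$, with $v$ real and harmonic on $\mathbb R^n$. The coefficient of $\tau^2$ in $\Psi(1,\eta)$ is $\binom{\ell+1}2\int_Bqv^2$, so this integral vanishes. Polarisation and (4.5) give $\int_Bq\,e^{2i\xi\cdot x}dx=0$ for all $\xi$. Hence $q=0$, which completes the induction. ∎

This also proves Theorem 1.1.

### 4.3 An Anomaly Masked by the Running Cost

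*Proof of Theorem 2.9.* Let $N=1/\alpha$. After normalisation, the boundary data are $(cs^Nf,sg)$, with $s=\varepsilon^\alpha$ and a fixed $c>0$.

Consider (2.1) with these data, with coefficient $\tilde a=\tilde\kappa/\kappa_0$, and with right-hand side $Q(x,m)+\theta\chi_\omega$, where $\theta\in\mathbb R$. As in Theorem 2.6, it has a small solution that is analytic in $(s,\theta)$ near the origin. Let $R(s,\theta)=\int_{\partial\Omega}g\,\partial_\nu u\,d\sigma$ be its measurement.

When $s=0$, the density vanishes, by the injectivity of $L^*$. Hence $\partial_\theta u=G[\chi_\omega]$ at the origin, and (2.2) gives

$$R(0,0)=0,\qquad\partial_\theta R(0,0)=-\int_\omega P[g]\,dx<0.$$

There is therefore an analytic function $\theta(s)$ with $\theta(0)=0$ and

$$R(s,\theta(s))=\mathcal M_{\kappa,Q}(cs^N,s).$$

Let $(u^s,m^s)$ be the corresponding solution.

The density $m^s=sP[g]+O(s^2)$ is a convergent power series with coefficients in $C(\overline\omega)$, and $P[g]$ is bounded below by a positive constant on $\overline\omega$. So $s\mapsto m^s(x)$ has a holomorphic local inverse $z\mapsto\Sigma(x,z)$, defined and uniformly bounded on a disc independent of $x\in\overline\omega$. Its Taylor coefficients are real and continuous in $x$. By the Cauchy estimates,

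$$\tilde Q(x,z)=Q(x,z)+\chi_\omega(x)\,\theta(\Sigma(x,z))$$

belongs to $\mathcal A$. It satisfies $\tilde Q(x,m^s)=Q(x,m^s)+\theta(s)\chi_\omega$. Thus, for small $s$, the pair $(u^s,m^s)$ is the small solution for $(\tilde\kappa,\tilde Q)$, and its measurement equals $\mathcal M_{\kappa,Q}(cs^N,s)$. ∎
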